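# A SHORT PROOF OF THE RESOLVABILITY BOUNDS FOR PENALIZED LIKELIHOOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barron, Huang, Li and Luo showed that a covering condition on a penalty bounds the risk of penalized likelihood by the index of resolvability, and that the $\ell_1$ penalty meets this condition in log-density estimation. We prove both results from first principles. The first takes one chain of inequalities. For the second, we replace the sampling argument by the fact that a concave function on an interval is smallest at an endpoint. With the same multiplier on the $\ell_1$ norm, the remainder in the risk bound falls from $(4\log 2p)/n$ to $2/n$.

## 1. Introduction

The minimum description length principle holds that a model which compresses the data well should also estimate their distribution well. For countable families, Barron and Cover (1991) made this quantitative by bounding the risk with the index of resolvability, and Li (1999) simplified their argument.

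Barron, Huang, Li and Luo (2008), cited below as BHLL, reach uncountable families in two steps. Their Theorem 3.1, which they designate the main theorem, gives the risk bound for any penalty satisfying a covering condition. Their Theorem 4.1 gives the bound for the $\ell_1$ penalty by verifying that condition. We prove both at full strength. The first already has a brief proof, and our gain there is small: we remove intermediate steps and claim no new idea. The substantial simplification is in the second, where most of the original work lies.

To verify the covering condition, BHLL use Maurey's method (see Pisier 1981). They draw a random list of dictionary terms, of length depending on the function to be represented, and build a code for such lists. They write the resulting error as a cumulant under a tilted distribution and bound it by the inequalities of Jensen and Hoeffding.

The closest later technique is that of Chatterjee and Barron (2014), outlined for Gaussian graphical models and applied to regression by Kawakita and Takeuchi (2016). It rounds the coefficient vector to a random vertex of its lattice cell, expands to second order in all coordinates, and counts lattice points of given $\ell_1$ norm. We take the lattice from that work, but move one coordinate at a time to the better of its two neighbors. This needs no randomization, no control of mixed derivatives and no counting. The ingredients are a variance bounded by 1, a concave function of one variable, and a geometric series.

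Grünwald and Mehta (2019) bound the risk of general penalized estimators through a weighted Shtarkov integral, which must then be estimated for the penalty at hand. Miyaguchi and Yamanishi (2019) estimate such integrals for the $\ell_1$ penalty by a reduction to one dimension, and obtain a bound of the same product form as ours. Their hypothesis limits curvature in every Euclidean direction. For a correlated dictionary, that curvature can exceed the coordinatewise curvature used here by a factor equal to the dictionary size. The device of subtracting a quadratic to force a minimum onto a vertex is familiar in global optimization (see Hasan 2018).

Section 2 treats general penalties and Section 3 the $\ell_1$ penalty. Together they contain the whole proof. Section 4 is an optional note showing that the $\ell_1$ risk bound can also be reached with no cover.

## 2. Risk and Resolvability for General $\mathcal F$

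The data $\underline U$ have density $p_*=p_{f^*}$, and $E$ denotes expectation under it. The candidates are densities $p_f$, $f\in\mathcal F$, with respect to the same measure. The target need not be among them. Logarithms are natural. The Kullback and Bhattacharyya divergences are

$$
D_n(f^*,f)=E\log\frac{p_*(\underline U)}{p_f(\underline U)},
\qquad
d_n(f^*,f)=-2\log E\left(\frac{p_f(\underline U)}{p_*(\underline U)}\right)^{1/2}.
$$

For i.i.d. models they are $n$ times the single-observation divergences $D$ and $d$. The *discrepancy* of $f$ is

$$
\Delta(f)=\log\frac{p_*(\underline U)}{p_f(\underline U)}-d_n(f^*,f).
$$

As in BHLL, this definition presupposes that $d_n(f^*,f)$ is finite. We disregard the null set where $p_*(\underline U)=0$. By the definition of $d_n$, each fixed $f$ satisfies

$$
E\,e^{-\Delta(f)/2}=1. \tag{1}
$$

The covering condition of BHLL asks for a countable list $\tilde{\mathcal F}$ and numbers $L(g)$, chosen independently of the data, such that $\sum_{g\in\tilde{\mathcal F}}e^{-L(g)}\le 1$ and, for all data,

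$$
\inf_{g\in\tilde{\mathcal F}}\{\Delta(g)+2L(g)\}\;\le\;\inf_{f\in\mathcal F}\{\Delta(f)+\mathrm{pen}(f)\}. \tag{$*$}
$$

Repetitions in the list are harmless. Throughout, $\hat f$ is a measurable minimizer of $\log 1/p_f(\underline U)+\mathrm{pen}(f)$ over $\mathcal F$.

**Theorem 2.1** (BHLL, Theorem 3.1). *If the penalty satisfies $(*)$, then*

$$
E\,d_n(f^*,\hat f)\le\inf_{f\in\mathcal F}\{D_n(f^*,f)+\mathrm{pen}(f)\}.
$$

*For i.i.d. models, $E\,d(f^*,\hat f)\le\inf_{f\in\mathcal F}\{D(f^*,f)+\mathrm{pen}(f)/n\}$.*

**Proof of Theorem 2.1.** Fix $f$ with $D_n(f^*,f)+\mathrm{pen}(f)$ finite, and put

$$
Y=d_n(f^*,\hat f)-\log\frac{p_*(\underline U)}{p_f(\underline U)}-\mathrm{pen}(f).
$$

Optimality of $\hat f$ gives $Y\le-\Delta(\hat f)-\mathrm{pen}(\hat f)$. By $1+y\le e^y$ and $(*)$,

$$
1+\frac Y2\;\le\;e^{-[\Delta(\hat f)+\mathrm{pen}(\hat f)]/2}\;\le\;\sum_{g\in\tilde{\mathcal F}}e^{-L(g)}e^{-\Delta(g)/2}. \tag{2}
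$$

The sum has mean at most 1 by (1). Hence $EY\le0$, which is the claimed bound at $f$. Division by $n$ gives the i.i.d. form. ∎

**Remark.** Markov's inequality applied to the middle term of (2) gives $P\{-\Delta(\hat f)-\mathrm{pen}(\hat f)>\tau\}\le e^{-\tau/2}$. This is Corollary 3.2 of BHLL.

## 3. Validity of the $\ell_1$ Penalty

Now let $p_f(x)=p_0(x)e^{f(x)}/c_f$, where $p_0$ is a reference density and $c_f$ normalizes. The observations $X_1,\dots,X_n$ are i.i.d. from $p_*=p_{f^*}$. The class $\mathcal F$ is the span of a finite dictionary $\mathcal H$ of bounded functions, and it need not contain $f^*$.

BHLL weight the coefficient of each $h$ by $\|h\|_\infty$. We discard the zero function, keep one member of any pair $\pm h$, and rescale. This leaves functions $h_1,\dots,h_M$ with $|h_j|\le1$, where we may assume $M\ge1$, and turns their weighted norm into the ordinary one. Write

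$$
f_\theta=\sum_{j=1}^M\theta_jh_j,
\qquad
V_f=\min\{\|\theta\|_1:f_\theta=f\}.
$$

The constant $c_f$ cancels from the discrepancy, leaving

$$
\Delta(f)=\sum_{i=1}^n\left[\log\frac{p_*(X_i)}{p_0(X_i)}-f(X_i)\right]+2n\log\int\sqrt{p_*p_0}\;e^{f/2}. \tag{3}
$$

The $h_j$ are bounded and $\sqrt{p_*p_0}$ is integrable, so we may differentiate under the integral. For all data and all $\theta$,

$$
\frac{\partial^2}{\partial\theta_j^2}\Delta(f_\theta)=\frac n2\,\mathrm{Var}_\theta(h_j)\le\frac n2, \tag{4}
$$

where the variance is under the density proportional to $\sqrt{p_*p_0}\,e^{f_\theta/2}$. This is all we need to know about the model.

Given $\lambda>0$, set

$$
\delta=\frac{2\lambda}{n},
\qquad
\ell(k)=\lambda\delta\max\{|k|-\tfrac12,\,0\}\quad\text{for }k\in\mathbb Z.
$$

**Lemma 3.1.** *If $\phi''\le n/2$ on $\mathbb R$, then for every real $t$ there is an integer $k$ with*

$$
\phi(k\delta)+\ell(k)\le\phi(t)+\lambda|t|.
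$$

**Proof of Lemma 3.1.** By reflection we may suppose that $m\delta\le t\le(m+1)\delta$ for an integer $m\ge0$. The function

$$
\psi(s)=\phi(s)+\lambda s-\frac n4(s-m\delta)^2
$$

is concave, so $\psi(t)$ is at least the smaller of $\psi(m\delta)$ and $\psi((m+1)\delta)$. Since $n\delta^2/4=\lambda\delta/2$, this gives

$$
\phi(t)+\lambda t\;\ge\;\psi(t)\;\ge\;\min\Big\{\phi(m\delta)+\lambda\delta m,\;\;\phi((m+1)\delta)+\lambda\delta(m+\tfrac12)\Big\}.
$$

Thus $k=m$ or $k=m+1$ works. ∎

Fix the data and $\theta$. Apply the lemma to $\Delta(f_\theta)$ as a function of the first coordinate, then of the second, and so on, holding the others at their current values. Inequality (4) permits every step. We arrive at $k\in\mathbb Z^M$ with

$$
\Delta(f_{\delta k})+\sum_{j=1}^M\ell(k_j)\;\le\;\Delta(f_\theta)+\lambda\|\theta\|_1. \tag{5}
$$

It remains to normalize. Put $\rho=e^{-\lambda\delta/4}=e^{-\lambda^2/(2n)}$ and

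$$
z=\sum_{m\in\mathbb Z}e^{-\ell(m)/2}=1+2(\rho+\rho^3+\rho^5+\cdots)=1+\frac{2\rho}{1-\rho^2}.
$$

The numbers $L(k)=\frac12\sum_j\ell(k_j)+M\log z$ satisfy $\sum_{k\in\mathbb Z^M}e^{-L(k)}=1$. Hence (5) is condition $(*)$ for the list $(f_{\delta k}:k\in\mathbb Z^M)$ and the penalty $\lambda V_f+2M\log z$. The additive constant does not change the estimator. When $\rho\le1/2$ we have $1/(1-\rho^2)\le1+\rho$, so $z\le1+2\rho+2\rho^2\le e^{2\rho}$ and

$$
2M\log z\le4M\rho. \tag{6}
$$

Together with Theorem 2.1, this proves the following.

**Theorem 3.2.** *For every $n$ and every $\lambda>0$, the penalty $\lambda V_f+2M\log z$ satisfies $(*)$. The estimator $\hat f=f_{\hat\theta}$ minimizing $\sum_i\log 1/p_{f_\theta}(X_i)+\lambda\|\theta\|_1$ has risk*

$$
E\,d(f^*,\hat f)\;\le\;\inf_{f\in\mathcal F}\left\{D(f^*,f)+\frac{\lambda V_f}{n}\right\}+\frac{2M\log z}{n}.
$$

*If $\lambda\ge\sqrt{2n\log 2M}$, the last term is at most $2/n$. If also $f^*\in\mathcal F$, the risk is at most $(\lambda V_{f^*}+2)/n$.*

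Theorem 4.1 of BHLL assumes $\lambda\ge\sqrt{2n\log2p}$ and has remainder $(4\log2p)/n$, where $p=2M+1$ is the cardinality of $\mathcal H\cup-\mathcal H\cup\{0\}$. It follows from Theorem 3.2 because $M\le p$ and $2<4\log2p$.

**Remarks.** Smaller multipliers and infinite dictionaries, which BHLL treat in their Section 5, need little further work. If $\lambda^2\ge2n\log(2\max\{M/\sqrt n,1\})$, then (6) bounds the remainder by $2/\sqrt n$.

Next let $\mathcal H$ be an infinite dictionary of functions bounded by 1, each within $\varepsilon$ in supremum norm of one of $h_1,\dots,h_M\in\mathcal H$. Let $V_f$ be the infimum of the unweighted norms $\|\theta\|_1$ over representations of $f$. Replacing each term of $f_\theta$ by a nearby $h_j$ does not increase $\|\theta\|_1$, and by (3) it changes $\Delta$ by at most $2n\varepsilon\|\theta\|_1$. By (5), the penalty $(\lambda+2n\varepsilon)V_f+2M\log z$ therefore satisfies $(*)$.

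## 4. A Note on Doing Without the Cover

Condition $(*)$ served only to bound the mean of the middle term in (2). That mean is the weighted Shtarkov integral of Grünwald and Mehta (2019). For the $\ell_1$ penalty with a finite dictionary, it can also be bounded directly.

Keep the notation of Section 3 and assume the BHLL threshold $\lambda\ge\sqrt{2n\log2p}$, so that $2M\rho\le1/2$. Write $w(\theta)=e^{-\Delta(f_\theta)/2}$, which has mean 1. Fix $R>0$ and, for $c\in\mathbb R^M$, define

$$
W(c)=\max_{\|\theta\|_1\le R}w(c+\theta)\,e^{-\lambda\|\theta\|_1/2},
\qquad
S=\sup_cE\,W(c).
$$

By (3), $W(c)\le e^{nR}w(c)$, so $S$ is finite.

Let $\theta$ attain the maximum. If $\theta=0$, then $W(c)=w(c)$. Otherwise choose $j$ with $\theta_j\ne0$, and let $u=\mathrm{sign}(\theta_j)e_j$, where $e_j$ is the $j$th unit vector. Shrinking $\theta_j$ toward zero is feasible and cannot increase the maximand. Hence the derivative of $\log w$ at $c+\theta$ in direction $u$ is at least $\lambda/2$. By (4), the second derivative along this line is at least $-n/4$, so

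$$
\log\frac{w(c+\delta u+\theta)}{w(c+\theta)}\;\ge\;\frac{\lambda\delta}{2}-\frac{n\delta^2}{8}\;=\;\log\frac1\rho .
$$

Thus $W(c)\le\rho\,W(c+\delta u)$. In either case,

$$
W(c)\le w(c)+\rho\sum_{j=1}^M\big[W(c+\delta e_j)+W(c-\delta e_j)\big].
$$

Taking expectations and then the supremum over $c$ gives $S\le1+2M\rho S\le1+S/2$, so $S\le2$. With $c=0$ and $R\to\infty$, monotone convergence yields

$$
E\sup_\theta w(\theta)e^{-\lambda\|\theta\|_1/2}\le2.
$$

For $\mathrm{pen}(f)=\lambda V_f+2\log2$, the middle term of (2) therefore has mean at most 1. The first inequality in (2) then gives Theorem 4.1 of BHLL again, with remainder $(2\log2)/n$.
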